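# From Highest Earners to High Earners: Which Rank-Based Imitation Rules Make Fluctuations Vanish in Mixed Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In well-mixed two-strategy populations of conformists, nonconformists, and imitators of the highest earner, fluctuations are known to vanish as the population grows. We determine how far this extends to imitators who choose whom to copy by earning rank, better ranks being at least as likely as worse ones. Suppose the law of the copied relative rank converges, and let $\Delta$ be the total decrease of the limiting density, disregarding an atom at the top. We measure fluctuations in stationarity over bounded time windows. They vanish in every population if and only if $\Delta=0$, that is, the limiting rule mixes copying the highest earner with copying at random. With a share $\zeta$ of imitators, the limiting amplitude is at most $2\Delta\zeta(1-\zeta)$. Conversely, we construct populations with affine utilities and uniform activation that fluctuate under every invariant measure. They show that the worst-case amplitude is of order $\min\{\Delta,1\}$. If imitators copy the best of $K$ sampled agents, it is at least $1-4/\sqrt K$. Thus, as $K$ grows, the amplitude tends to zero in each fixed population, while the worst case tends to one.

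## 1 Introduction

People choosing between two options often copy someone who is doing well. They rarely know who is doing best. More often they follow one of the top earners, or the most successful of a few people they meet. Others compute a best response: *conformists* adopt a strategy once it is common enough, and *nonconformists* while it is rare enough.

Finite populations of such agents may fluctuate forever [10, 12, 16]. Using the stochastic approximation theory of [17], Aghaeeyan and Ramazi showed that the invariant measures concentrate near equilibria as the population grows. They did so for best responders [1], for mixtures of best responders and imitators of the highest earner [2], and most recently for such imitators alone, with polynomial utilities [3]. They concluded that fluctuations vanish, and suggested in [2] that large fluctuations in real data point to utilities that are not affine.

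Macroscopic cycles are known in two-strategy models with additional structure: two player roles [11], two groups with different couplings [6], delay or dissipation [4, 7], or environmental feedback [13]. Imitation that uses only the order of payoffs has been studied in homogeneous populations. There, the two-strategy dynamics of imitating the better realization are scalar and converge [14].

Does the conclusion of [2] survive if its model is kept, but imitators copy a high earner instead of the highest one? We answer this for all rules in which the probability of being copied is a nonincreasing function of rank and has a large-population limit. The answer depends on one number $\Delta$, the *bias* of the rule. There are three contributions.

(i) In every population with a share $\zeta$ of imitators, the limiting amplitude of stationary fluctuations over bounded time windows is at most $2\Delta\zeta(1-\zeta)$ (Theorem 1). For $\Delta=0$, which includes the rule of [2], fluctuations vanish even over exponentially long windows, and the nondegeneracy assumptions of [2] are not needed.

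(ii) For every rule with $\Delta>0$, we construct a population that satisfies those assumptions and fluctuates macroscopically under every invariant measure (Theorem 2). The population depends on the rule and has many types. Its behavior survives small changes of the payoffs.

(iii) The resulting bounds on the worst-case amplitude match up to an absolute constant (Corollary 1). Natural approximations of highest-earner imitation allow swings of almost the whole population.

Our passage to mean dynamics follows the approach of [2, 17]. The construction uses the classical energy argument for oscillators with negative damping, which also arise in [7]. It also uses the comparison of entry and exit costs familiar from [5, 8, 9]. The new steps are a travel-time bound on the amplitude and a way to obtain negative damping from the earning ranking alone.

### Notations

We write $[n]=\{1,\dots,n\}$. Vectors are boldface, and $|\cdot|$ is the $\ell^1$ norm of a vector or the Lebesgue measure of a set. The unit mass at $x$ is $\delta_x$. One-sided limits are written $w(s+)$ and $w(s-)$.

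## 2 Problem Formulation

Apart from the imitation rule, the model is that of [2]. Each of $N$ agents plays $\mathtt A$ or $\mathtt B$, and $x$ is the proportion of $\mathtt A$-players. There are $P$ types. Type $i$ has a $2\times2$ payoff matrix, or equivalently two affine *utility lines* $u_i^{\mathtt A}(x)$ and $u_i^{\mathtt B}(x)$. They cross at a single *threshold* $\tau_i\in(0,1)$. Put $\beta_i(x)=1$ if $u^{\mathtt A}_i(x)\ge u^{\mathtt B}_i(x)$, and $\beta_i(x)=0$ otherwise.

A proportion $\rho_i>0$ of the agents are best responders of type $i$. When active, they adopt $\mathtt A$ exactly if $\beta_i(x)=1$. They are conformists if this means $x\ge\tau_i$, and nonconformists if it means $x\le\tau_i$. A proportion $\zeta_i\ge0$ are imitators with the payoff matrix of type $i$, and $\zeta=\sum_i\zeta_i$.

A *population* consists of these lines and proportions, the latter being rational with sum one. The size $N$ ranges over the integers that make all $N\rho_i$ and $N\zeta_i$ integral. At each step $k$, one agent is activated uniformly at random, independently of the past. One time unit is $N$ steps.

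**Definition 1.** A *rank rule* specifies, for each $N$, probabilities $w^N_1\ge\dots\ge w^N_N\ge0$ with sum one. Agents are ranked by decreasing current utility, with $\mathtt A$-players first in ties. At each step a rank is drawn independently from $w^N$. If the active agent is an imitator, she copies the agent of that rank.

Let $\Phi_N$ be the linear interpolation of $\Phi_N(j/N)=w_1^N+\dots+w_j^N$. We require that $\Phi_N$ converge pointwise on $(0,1]$. The limit is concave and nondecreasing, so it has the form
$$\Phi(s)=a+\int_0^s w,$$
with $a\ge0$ and $w\ge0$ nonincreasing. The *bias* of the rule is
$$\Delta=w(0+)-w(1-)\in[0,\infty].$$

Thus $\Delta=0$ exactly when $\Phi(s)=a+(1-a)s$. In the limit, such a rule copies the top of the ranking with probability $a$ and a uniformly random agent otherwise.

**Example 1.** Residents repeatedly decide whether to stay enrolled in a vaccination program. Imitators who copy the best-off resident follow the rule of [2], for which $a=1$ and $\Delta=0$. The same limit arises if they copy a uniformly chosen member of the top $o(N)$. If they copy a uniformly chosen member of the top one percent, then $\Delta=100$. If they copy the best of $K\ge2$ residents sampled with replacement, then $\Phi(s)=1-(1-s)^K$ and $\Delta=K$.

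Let $y_i\in[0,\rho_i]$ and $z_i\in[0,\zeta_i]$ be the proportions of $\mathtt A$-playing best responders and imitators of type $i$. The state $\mathbf x=(y_i,z_i)_{i\in[P]}$ is a finite Markov chain, and $x=\sum_i(y_i+z_i)$. For an invariant probability measure $\mu$, let $\mathbb P_\mu$ be the law of the stationary chain indexed by $k\in\mathbb Z$. Let $\operatorname{osc}[j,j']$ be the maximum minus the minimum of $x(k)$ over $j\le k\le j'$.

For fixed $N$, every excursion of positive probability eventually occurs. We therefore measure fluctuations on time windows.

**Definition 2.** The *amplitude* of a population under a rank rule is the infimum of all $\alpha>0$ such that, for every $T>0$,
$$\lim_{N\to\infty}\ \sup_\mu\ \mathbb P_\mu\big[\operatorname{osc}[0,TN]>\alpha\big]=0 .$$

Let $\mathcal C$ be the set of $x\in[0,1]$ at which $\max_iu_i^{\mathtt A}=\max_iu_i^{\mathtt B}$. We call a population *regular* if its thresholds are distinct and the following hold:

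1. No threshold and no point of $\mathcal C$ is a sum of some of the proportions.
2. If $\tau_i\in\mathcal C$, then type $i$ attains both maxima at $\tau_i$.
3. No $\mathtt A$-line coincides with a $\mathtt B$-line.

Regular populations satisfy Assumptions 1–3 of [2].

## 3 Background

We use the following standard facts.

**(B1)** (Hoeffding–Azuma inequality; see [15].) Suppose that, given the past, the $i$th increment of a martingale lies in an interval of fixed length $l_i$. Then the sum of the increments exceeds $\delta$ with probability at most $\exp(-2\delta^2/\sum_i l_i^2)$.

**(B2)** If $x(\cdot)$ is a real Lipschitz function, the image of $\{t:\dot x(t)=0\}$ has measure zero. Moreover, $\int_{x(s)}^{x(t)}f=\int_s^tf(x)\dot x$ for bounded Borel $f$.

**(B3)** (Barbalat's lemma.) If $f$ is uniformly continuous and $\int_0^tf$ has a finite limit, then $f(t)\to0$.

**(B4)** Pointwise convergence of concave functions implies almost everywhere convergence of their derivatives. Since $\Phi_N'(s)\le1/s$, it follows that $\Phi_N'\to w$ in $L^1[\epsilon,1]$ for each $\epsilon>0$.

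## 4 The link to the continuous-time dynamics

A strategy is the one chosen at the agent's last activation, so the state is close to a discounted average of past choices. For a bounded sequence $f$, put
$$\bar f(k)=\sum_{j\ge0}\tfrac1N\big(1-\tfrac1N\big)^jf(k-1-j),\qquad\text{so that}\qquad \bar f(k+1)-\bar f(k)=\tfrac1N\big(f(k)-\bar f(k)\big).\tag{1}$$
Let $h(k)$ be the probability, given the past, that the rank drawn at step $k$ is held by an $\mathtt A$-player. Define
$$\mathbf b(k)=\big(\rho_i\beta_i(x(k)),\ \zeta_ih(k)\big)_{i\in[P]},\qquad \mathbf e(k)=\mathbf x(k)-\bar{\mathbf b}(k).$$

**Lemma 1.** For $j<k$ and $\delta>0$, both $\mathbb P_\mu[|\mathbf e(k)|>\delta]$ and $\mathbb P_\mu\big[|\mathbf e(k)|>|\mathbf e(j)|+\delta\mid\text{the past up to }j\big]$ are at most $4^Pe^{-\delta^2N/2}$.

The exponent does not depend on the population. This will be essential in the construction.

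Let $\mathcal B$ be the finite set consisting of $0$, $1$, and the points of $[0,1]$ where two different utility lines meet. Given a state with $x\notin\mathcal B$, order the $2P$ lines by decreasing value at $x$, with $\mathtt A$-lines first in ties. Divide $[0,1]$ into consecutive intervals whose lengths are the proportions of agents earning according to these lines. Let $\mathcal A(\mathbf x)$ be the union of the intervals of the $\mathtt A$-lines. Let $\chi(x)$ be $1$ if the first line is an $\mathtt A$-line and $0$ otherwise, and put
$$H(\mathbf x)=a\chi(x)+\int_{\mathcal A(\mathbf x)}w .$$

**Definition 3.** A *mean trajectory* is a $1$-Lipschitz path $\mathbf x:\mathbb R\to\prod_i([0,\rho_i]\times[0,\zeta_i])$ such that

- (M1) $z_i(t)=\zeta_iZ(t)$ for all $i$, for some $Z(t)\in[0,1]$;
- (M2) $\dot y_i=\rho_i\beta_i(x)-y_i$ whenever $x\ne\tau_i$;
- (M3) $\dot x=\sum_i\rho_i\beta_i(x)+\zeta H(\mathbf x)-x$ whenever $x\notin\mathcal B$.

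**Lemma 2.** The set of mean trajectories is shift-invariant and compact under locally uniform convergence. Suppose $\epsilon_N\to0$ along a sequence of sizes, and for each size take a path of the chain with $|\mathbf e(k)|\le\epsilon_N$ for $|k|\le N/\epsilon_N$. Then a subsequence of the paths $t\mapsto\mathbf x(\lfloor Nt\rfloor)$ converges locally uniformly to a mean trajectory.

## 5 Main results

**Theorem 1.** Fix a rank rule with $\Delta<\infty$ and any population. For all $\alpha>2\Delta\zeta(1-\zeta)$ and $T>0$, there is $c>0$ such that, for all large $N$ and every invariant measure $\mu$,
$$\mathbb P_\mu\big[\operatorname{osc}[0,TN]>\alpha\big]\le e^{-cN}.$$
If $\Delta=0$, then for every $\alpha>0$ there is $c>0$ for which this holds with $e^{cN}$ in place of $TN$.

The main result is the converse.

**Theorem 2.** Fix a rank rule with $\Delta\in(0,\infty]$, a rational $\zeta\in(0,1)$, and $\alpha>0$ such that
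$$\zeta+\alpha+\min\{\alpha,\zeta\}+\frac{2\alpha}{\Delta\zeta}<1.\tag{2}$$
There are a regular population with imitator share $\zeta$ and constants $T,c>0$ such that, for all large $N$ and every invariant measure $\mu$,
$$\mathbb P_\mu\big[\operatorname{osc}[k,k+TN]>\alpha\ \text{ for all }0\le k\le e^{cN}\big]\ge1-e^{-cN}.$$
The conclusion persists under all sufficiently small changes of the payoff matrices.

In words, a swing larger than $\alpha$ occurs in every period during which each agent revises about $T$ times, and $T$ does not grow with $N$. For every $\Delta>0$ and $\zeta\in(0,1)$, condition (2) holds for some $\alpha>0$.

For a given rule, let $\alpha^*$ be the supremum of the amplitude over all populations, and $\alpha^*_\zeta$ the supremum over those with imitator share $\zeta$.

**Corollary 1.** The following hold for every rank rule, also when only regular populations are allowed.

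1. Every population has amplitude zero if and only if $\Delta=0$.
2. If $\Delta=\infty$, then $\alpha^*=1$. If $0<\Delta<\infty$, then
$$\max\Big\{\frac{\Delta}{8+4\Delta},\ 1-\frac4{\sqrt\Delta}\Big\}\le\alpha^*\le\min\Big\{\frac\Delta2,\ 1\Big\}.$$
3. For rational $\zeta\in(0,\frac12]$, we have $\frac18\min\{\Delta\zeta,1\}\le\alpha^*_\zeta\le\min\{2\Delta\zeta,1\}$.

**Corollary 2.** Let imitators copy the best of $K$ sampled agents. As $K\to\infty$, the amplitude of each fixed population tends to $0$, whereas $\alpha^*\to1$.

## 6 Supporting Results

### 6.1 The upper bound

In [2], the analysis reduces to scalar abstract dynamics for $x$. For $\Delta>0$ this reduction fails, because $H$ depends on who plays $\mathtt A$. The next lemma bounds that dependence.

**Lemma 3.** Let $\Delta<\infty$. If two states satisfy (M1) and have the same $x\notin\mathcal B$, then
$$|H(\mathbf x)-H(\mathbf x')|\le\Delta\sum_i|y_i-y_i'|.$$

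Call a level $\xi\notin\mathcal B$ *one-way* if $\dot x(0)$ is nonzero and has the same sign on all mean trajectories with $x(0)=\xi$. Crossing a level in both directions requires best responders who have not yet adjusted, and each type supplies them only shortly after $x$ passes its threshold. This gives the following.

**Lemma 4.** Let $\Delta<\infty$, and let $I$ be a compact interval contained in the range of $x$ on some mean trajectory. If $|I|>2\Delta\zeta(1-\zeta)$, then the interior of $I$ contains a one-way level. If $\Delta=0$, then all but finitely many levels in $[0,1]$ are one-way.

### 6.2 The abstract dynamics of the construction

Fix the data of Theorem 2. The number $\Delta_\sigma=w(2\sigma+)-w(1-)$ is finite and tends to $\Delta$ as $\sigma\downarrow0$. Take a small rational $\sigma>0$ and a rational $\eta$ slightly above $\alpha/(\zeta\Delta_\sigma)$. By (2), we can then choose $L$ with
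$$\alpha<L<\zeta\eta\Delta_\sigma,\qquad L+\min\{\zeta,\zeta\eta\Delta_\sigma\}<M:=1-2\sigma-2\eta-\zeta .\tag{3}$$

From the top of the ranking down, the population will have four groups:

- *leaders*, of share $2\sigma$, who never switch;
- *upper* nonconformists, of share $\eta$;
- a *middle* group of conformists, of share $M$, together with all imitators;
- *lower* conformists, of share $\eta$.

The upper and lower thresholds are spread evenly over an interval $J=[\ell,r]$ of length $L$. The closer her threshold is to $x$, the higher an upper agent ranks, and the lower a lower agent ranks. When $x$ rises, the agents who have not yet adjusted are therefore $\mathtt A$-players near the top and $\mathtt B$-players near the bottom. Their numbers cancel, but their influence on imitators does not, and it pushes $x$ further up.

To make this precise, put $p=\eta/L$ and
$$R(x,\tau)=p\,\big|\{\tau'\in J:|\tau'-x|\le|\tau-x|\}\big|,\qquad \bar w=\frac1{M+\zeta}\int_{2\sigma+\eta}^{1-\eta}w,\qquad\lambda=1-\zeta\bar w>0 .$$
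For each $x$, the map $R(x,\cdot)$ carries the measure $p\,d\tau$ on $J$ to Lebesgue measure on $[0,\eta]$. For a probability measure $\nu$ with distribution function $Y$, define
$$\Gamma(x,\nu)=\Phi(\sigma)+p\int_J\Big[w\big(2\sigma+R(x,\tau)\big)Y(\tau)+w\big(1-R(x,\tau)\big)\big(1-Y(\tau)\big)\Big]d\tau .$$
Here $\nu$ stands for the law of the value of $x$ that an agent saw at her last activation. Since $w$ is nonincreasing and positive on $(0,2\sigma)$,
$$0<\Phi(\sigma)\le\Gamma\le\Phi(\sigma)+\int_{2\sigma}^{2\sigma+\eta}w<1-\bar w(M+\zeta).\tag{4}$$
Finally, put
$$Q(x,\xi)=\zeta\big(\Gamma(x,\delta_\xi)-\Gamma(x,\delta_x)\big),\qquad F_0(x)=\lambda(x-\sigma-\eta)-\zeta\Gamma(x,\delta_x).$$

**Lemma 5.**

1. $Q$ is Lipschitz, nondecreasing in $x$, and zero for $x=\xi$. There are $d>0$ and $\kappa>1$ such that, for each $\xi$, $\partial_xQ(x,\xi)\ge\kappa$ for almost all $x\in J$ with $|x-\xi|\le2d$.
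2. $F_0$ is Lipschitz, has slope at least $\lambda$, and is affine on each side of $J$. The interval $J$ can be placed so that $0<F_0(\ell)<F_0(r)<M$. Then $J\subset(\sigma+\eta,1-\sigma-\eta)$, $F_0(0)<0$, and $F_0(1)>M$.

Place $J$ in this way. Choose $J_0=[\ell_0,r_0]\subset(\ell,r)$ with $|J_0|>\alpha$, and choose $0<\gamma<\min\{\lambda,\kappa-1\}$. On $J$, let $F(x)=F_0(x)-\gamma(x-\pi_0x)$, where $\pi_0x$ is the point of $J_0$ nearest to $x$. Extend $F$ affinely to $[0,\ell]$ and $[r,1]$ with $F(0)=0$ and $F(1)=M$.

By Lemma 5, $F$ is Lipschitz and strictly increasing. It will be the threshold distribution of the middle conformists. Also, $D=F-F_0$ is positive on $[0,\ell_0)$, zero on $J_0$, and negative on $(r_0,1]$.

**Definition 4.** Let $\mathcal S$ be the set of pairs $(x,\nu)$, with $x\in[0,1]$ and $\nu$ a probability measure on $[0,1]$. Its metric is $|x-x'|+\|Y-Y'\|_{L^1}$. The *abstract dynamics* are
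$$\dot x=v(x,\nu):=F(x)-\lambda(x-\sigma-\eta)+\zeta\Gamma(x,\nu)=D(x)+\int Q(x,\xi)\,\nu(d\xi),\qquad\dot\nu=\delta_x-\nu .\tag{5}$$
The *pushed dynamics* replace the first equation by $\dot x=f(x):=F(x)+\sigma+\eta+\zeta-x$.

The set $\mathcal S$ is compact and convex in $\mathbb R\times L^1$, and both vector fields are Lipschitz. By (4), $v(0,\nu)>0>v(1,\nu)$, and clearly $f(0)>0>f(1)$. The two dynamics therefore define continuous semiflows $\varphi_t$ and $\psi_t$ on $\mathcal S$. Define the *energy*
$$\mathcal E(x,\nu)=\tfrac12v(x,\nu)^2+U(x),\qquad U(x)=-\int_{\ell_0}^xD .$$
The function $U$ is nonnegative and vanishes exactly on $J_0$.

**Proposition 1.** There is $E_0>0$ with the following property. For each $E>0$ there is $T(E)$ such that every solution of (5) with initial energy at least $E$

1. has energy at least $E_0$ at all times $t\ge T(E)$, and
2. visits both $\{x<\ell_0\}$ and $\{x>r_0\}$ during $[0,T(E)]$.

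**Lemma 6.** For every $t>0$, the minimum of $\max\{\mathcal E,\mathcal E\circ\psi_t\}$ over $\mathcal S$ is positive.

### 6.3 The finite population

Split $J$ into $n$ equal intervals $J_1,\dots,J_n$ with midpoints $m_1,\dots,m_n$, and put $\sigma'=\min\{\sigma,\eta\}$.

**Definition 5.** An *$n$-population* has the types listed below, where $j,l\in[n]$. Both utility lines of a type differ from its base line by less than $n^{-3}$ on $[0,1]$.

| Type | Best responders | Imitators | Threshold | Base line |
|---|---|---|---|---|
| first leader | $\sigma$, conformist | $0$ | in $(0,\sigma')$ | $7$ |
| second leader | $\sigma$, conformist | $0$ | in $(1-\sigma',1)$ | $6$ |
| upper $j$ | $\eta/n$, nonconformist | $0$ | interior to $J_j$ | $4+2m_jx-m_j^2$ |
| middle $(j,l)$ | $M/n^2$, conformist | $\zeta/n^2$ | $j-1<nF(\tau)/M<j$ | $l/n$ |
| lower $j$ | $\eta/n$, conformist | $0$ | interior to $J_j$ | $-4-2m_jx+m_j^2$ |

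These conditions are open in the payoff matrices. They are met, for example, by taking the base line as $u^{\mathtt B}$ and $u^{\mathtt A}=u^{\mathtt B}\pm n^{-3}(x-\tau)/2$. For $n\ge2$, the first leader's lines lie above all others, so $\mathcal C$ consists of her threshold. Choosing distinct lines and distinct irrational thresholds makes the population regular.

Let $\mathcal K$ be the set of states in which all first leaders play $\mathtt A$ and all second leaders play $\mathtt B$. Let $\nu(k)$ be the average (1) of the sequence $\delta_{x(k)}$, and put $S(k)=(x(k),\nu(k))$.

**Lemma 7.**

1. In an $n$-population, every invariant measure is supported on $\mathcal K$.
2. For all $T,\epsilon>0$, there are $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$, large $N$, and $t\le T$. If a path in $\mathcal K$ has $|\mathbf e(k)|\le\delta$ for $j\le k\le j+Nt$, then $S(j+\lfloor Nt\rfloor)$ is within $\epsilon$ of $\varphi_t(S(j))$. If $h(k)$ is replaced by $1$ in these $\lfloor Nt\rfloor$ steps, the same holds with $\psi_t$.

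An $n$-population may have small traps near its nonconformist thresholds, where $x$ could rest. The proof of Theorem 2 shows that, for large $n$, escaping a trap is exponentially more likely than leaving the oscillation.

**Revisiting Example 1.** If imitators copy the best-off resident, or one of the top $o(N)$, every population has amplitude zero. Suppose instead that they copy one of the top one percent. Then (2) holds with $\zeta=0.08$ and $\alpha=2/3$. So there is a population in which 8% of the residents imitate and enrollment keeps swinging by two thirds of the community. If only 0.1% imitate, the amplitude is below $0.2$ in every population. Even copying the better of two sampled residents allows amplitude $0.13$, with $\zeta=0.4$.

## 7 Concluding Remarks

Among rank rules, the vanishing of fluctuations found in [2] extends to those whose limit mixes highest-earner and random imitation, and to no others. For the others, the worst-case amplitude is of order $\min\{\Delta,1\}$. Large fluctuations are therefore compatible with affine utilities, perfect mixing, and uniform activation.

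Our bounds on $\alpha^*$ differ by a factor tending to four as $\Delta\to0$, and the exact constant remains open. The construction gives no explicit bound on the number of types, and it does not say how common fluctuating populations are.

## Appendix

*Proof of Lemma 1.* The conditional mean of $\mathbf x(k+1)-\mathbf x(k)$ is $(\mathbf b(k)-\mathbf x(k))/N$. By (1), $\mathbf e(k+1)-(1-\frac1N)\mathbf e(k)$ equals this increment minus its conditional mean.

Fix a vector in $\{-1,1\}^{2P}$. Its inner product with $\mathbf e(k)-(1-\frac1N)^{k-j}\mathbf e(j)$ is a sum of martingale increments with ranges of length at most $\frac2N(1-\frac1N)^i$, $0\le i<k-j$. The squared lengths sum to at most $4/N$. By (B1) and a union bound over the $4^P$ sign vectors, given the past up to $j$,
$$\mathbb P_\mu\big[|\mathbf e(k)-(1-\tfrac1N)^{k-j}\mathbf e(j)|>\delta\big]\le4^Pe^{-\delta^2N/2}.$$
This gives the second bound. Letting $j\to-\infty$ gives the first. $\square$

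*Proof of Lemma 2.* Shift invariance is clear. The right-hand sides of (M2) and (M3) are continuous on the open sets where they are imposed. Their integral forms therefore pass to locally uniform limits, and compactness follows from the Arzelà–Ascoli theorem.

For the second claim, the chain has steps of norm at most $1/N$. So along a subsequence, $\mathbf x$ and $\bar{\mathbf b}$ have a common $1$-Lipschitz limit. It satisfies (M1) because $\bar{\mathbf b}$ does. It satisfies (M2) by (1), since $\beta_i$ is locally constant away from $\tau_i$.

Suppose $x(t)\notin\mathcal B$, and let the first line at $x(t)$ belong to type $i$. This line is the one that best responders of type $i$ choose. By (M2) just before $t$, a positive proportion of agents earn according to it at time $t$. Hence there is $\epsilon>0$ such that, for large $N$ and $k/N$ near $t$, the top $\lceil\epsilon N\rceil$ agents play the strategy of that line. For such $k$, (B4) gives
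$$h(k)=\chi(x(t))\,\Phi_N(\epsilon)+\int_{\mathcal A(\mathbf x(k))\cap[\epsilon,1]}\Phi_N'=H(\mathbf x(k))+o(1)$$
uniformly. Now (1) yields (M3). $\square$

*Proof of Lemma 3.* Put $E=\sum_i|y_i-y_i'|$ and $d_i=y_i+z_i-y_i'-z_i'$. By (M1), the numbers $z_i-z_i'$ have one sign. Their sum is $-\sum_i(y_i-y_i')$, so $\sum_i|d_i|\le2E$. Since $\sum_id_i=0$, every sum of a subset of the $d_i$ lies in $[-E,E]$.

Fix $s\in(0,1)$ and follow $|\mathcal A\cap[0,s]|$ along the segment from $\mathbf x'$ to $\mathbf x$, parametrized by $[0,1]$. The order of the lines does not change. While $s$ lies in the interval of a $\mathtt B$-line, this quantity is the total length of the preceding $\mathtt A$-intervals. While $s$ lies in the interval of an $\mathtt A$-line, it is $s$ minus the total length of the preceding $\mathtt B$-intervals. It is thus continuous and piecewise affine, and each slope is the sum of a subset of the $d_i$. So it changes by at most $E$.

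There is a measure $\Lambda$ on $(0,1)$, of mass $\Delta$, with $w(s)=w(1-)+\Lambda((s,1))$ almost everywhere. Then
$$H=a\chi(x)+w(1-)\,x+\int|\mathcal A\cap[0,s]|\,\Lambda(ds),$$
and the claim follows. $\square$

*Proof of Lemma 4.* Let $I'$ be the interior of $I$ with $\mathcal B$ removed. For $\xi\in I'$, consider the values of $\dot x(0)$ on mean trajectories with $x(0)=\xi$. By Lemma 2 and (M3), they form a nonempty compact set whose diameter $V(\xi)$ is upper semicontinuous in $\xi$.

Suppose no level of $I'$ is one-way. Then each of these sets has zero in its convex hull, so $|\dot x|\le V(x)$ on every mean trajectory whenever $x\in I'$. Applying (B2) to the trajectory whose range contains $I$ shows that $V>0$ almost everywhere on $I$.

For $\epsilon>0$, define
$$\Theta(\xi)=\int_{I'\cap[0,\xi]}\frac{d\xi'}{V(\xi')+\epsilon},\qquad \xi\in[0,1].$$
By (B2), $|\Theta(x(t))-\Theta(x(s))|\le|t-s|$ on every mean trajectory. So a trajectory with $x(0)=\xi\in I'$ avoids $\tau_i$ during the preceding $|\Theta(\xi)-\Theta(\tau_i)|$ time units. By (M2), $y_i(0)$ is then within $\rho_ie^{-|\Theta(\xi)-\Theta(\tau_i)|}$ of $\rho_i\beta_i(\xi)$. The latter is an endpoint of $[0,\rho_i]$, so any two such values of $y_i(0)$ differ by at most the same amount. Lemma 3 and (M3) give
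$$V(\xi)\le\Delta\zeta\sum_i\rho_i\,e^{-|\Theta(\xi)-\Theta(\tau_i)|}.$$
Integrating against $d\Theta$,
$$\int_{I'}\frac{V}{V+\epsilon}\le\Delta\zeta\sum_i\rho_i\int_{\mathbb R}e^{-|u|}\,du=2\Delta\zeta(1-\zeta).$$
Letting $\epsilon\downarrow0$ gives $|I|\le2\Delta\zeta(1-\zeta)$, which proves the first claim.

If $\Delta=0$, then $H=a\chi(x)+(1-a)x$. On each component of $[0,1]\setminus\mathcal B$, the right-hand side of (M3) is an affine function of $x$ with slope $\zeta(1-a)-1<0$. It vanishes at most once there. $\square$

*Proof of Theorem 1.* Choose $\alpha'$ strictly between $2\Delta\zeta(1-\zeta)$ and $\alpha$. Take finitely many compact intervals of length $\alpha'$ such that each subinterval of $[0,1]$ of length $\alpha$ contains one of them. Fix one such interval $I$. Say that a window *covers* $I$ if $I$ lies between the minimum and the maximum of $x$ on that window. It suffices to bound the probability of covering $I$.

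*Case 1: the interior of $I$ contains a one-way level $\xi$.* Assume the velocities at $\xi$ are positive; the other case is symmetric. Put $\epsilon=\xi-\min I$ and
$$\mathcal G_k=\{x(k)\ge\xi>x(j)\ \text{ for all }k<j\le k+\epsilon N\}.$$
There is $\delta>0$ such that, for large $N$, the event $\mathcal G_0$ implies $|\mathbf e(k)|>\delta$ for some $|k|\le N/\delta$. Otherwise Lemma 2 would give a mean trajectory with $x(0)=\xi$ and $x\le\xi$ on $[0,\epsilon]$, contradicting $\dot x(0)>0$. By Lemma 1, $\mathbb P_\mu[\mathcal G_0]\le e^{-c_1N}$ for some $c_1>0$, all large $N$, and all $\mu$.

In every downcrossing of $I$, the last step $k$ with $x(k)\ge\xi$ satisfies $\mathcal G_k$. Between any two upcrossings there is a downcrossing. Hence, among $s$ consecutive windows of $m$ steps, the number that cover $I$ is at most
$$1+2\,\#\{0\le k<sm:\mathcal G_k\text{ holds}\}.$$
Take expectations, divide by $s$, and let $s\to\infty$. By stationarity, a window of $m$ steps covers $I$ with probability at most $2me^{-c_1N}$. This is exponentially small for all $m\le e^{c_1N/2}$.

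*Case 2: there is no such level.* By Lemma 4, $\Delta>0$ and no mean trajectory has $I$ in its range. By Lemma 2, there is $\delta>0$ such that, for large $N$, covering $I$ during $[0,TN]$ implies $|\mathbf e(k)|>\delta$ for some $|k|\le N/\delta$. Lemma 1 completes the proof. $\square$

*Proof of Lemma 5.* Put $g(s)=w(2\sigma+s)-w(1-s)$ for $0<s\le\eta$, and $G(s)=\int_0^sg$. The function $g$ is nonnegative and nonincreasing, with $g(0+)=\Delta_\sigma$. Let $\pi$ be the projection onto $J$. Since $R(x,\cdot)=R(\pi x,\cdot)$,
$$Q(x,\xi)=\zeta p\int_{\pi\xi}^{\pi x}g(R(\pi x,\tau))\,d\tau=Q(\pi x,\pi\xi).$$
In particular, $Q$ is Lipschitz in $\xi$.

Let $\ell\le\xi\le x\le r$. For $0\le u\le x-\xi$ we have $R(x,x-u)=p(u+\min\{u,r-x\})$. Hence
$$Q(x,\xi)=\begin{cases}\frac\zeta2G(2p(x-\xi)),&x-\xi\le r-x,\\[2pt] \zeta G(p(r-\xi))-\frac\zeta2G(2p(r-x)),&x-\xi\ge r-x.\end{cases}$$
So $\partial_xQ=\zeta p\,g(2p\min\{x-\xi,r-x\})$ almost everywhere. By reflection, $\partial_xQ=\zeta p\,g(2p\min\{\xi-x,x-\ell\})$ for $\ell\le x\le\xi\le r$. By (3), $\zeta p\,g(0+)>1$. Item 1 follows with $\kappa=\zeta p\,g(4pd)$ and $d$ small.

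For Item 2, the quantity $\Gamma(x,\delta_r)=\Phi(\sigma)+\int_{1-\eta}^1w=:\Gamma_0$ depends neither on $x$ nor on the position of $J$, and
$$F_0(x)=\lambda(x-\sigma-\eta)-\zeta\Gamma_0+Q(x,r).$$
This gives the stated shape of $F_0$. Since $G(\eta)\le\min\{1,\eta\Delta_\sigma\}$, (3) implies
$$F_0(r)-F_0(\ell)=\lambda L+\zeta G(\eta)<M.$$
Translating $J$ by $u$ adds $\lambda u$ to both $F_0(\ell)$ and $F_0(r)$, so the required placement exists. Finally, (4) gives $F_0(\sigma+\eta)<0$ and $F_0(1-\sigma-\eta)>M$. The remaining claims follow by monotonicity. $\square$

*Proof of Proposition 1.* Along a solution, write $v(t)=\dot x(t)$ and $q(t)=\int Q(x(t),\cdot)\,d\nu(t)=v(t)-D(x(t))$. Both are Lipschitz in $t$. Also,
$$\nu(t)=e^{-t}\nu(0)+\int_0^te^{u-t}\delta_{x(u)}\,du.\tag{A.1}$$

*Step 1: a second-order equation.* For small $s>0$,
$$v(t+s)-v(t)=\big[v(x(t+s),\nu(t))-v(x(t),\nu(t))\big]+\int Q(x(t+s),\cdot)\,d\big(\nu(t+s)-\nu(t)\big).$$
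The last term is $-sq(t)+O(s^2)$, because $Q$ is Lipschitz and vanishes on the diagonal. The bracket is $x(t+s)-x(t)$ times a bounded difference quotient. If $x(t)\in(\ell,r)$, Lemma 5 shows that this quotient is at least $\kappa\,\nu(t)([x(t)-d,x(t)+d])-\gamma$. Therefore, almost everywhere,
$$\dot v=\omega(t)\,v+D(x),\qquad\dot{\mathcal E}=\omega(t)\,v^2.\tag{A.2}$$
Here $|\omega|\le C$ for a constant $C$ common to all solutions, and
$$\omega\ge\kappa\,\nu([x-d,x+d])-\gamma-1\qquad\text{when }x\in(\ell,r).$$
(Where $v=0$, the value of $\omega$ is immaterial, and we take it to be $\kappa$.) In particular, $|\dot{\mathcal E}|\le2C\mathcal E$.

*Step 2: small energy does not decrease.* Choose $T_0$ with $\omega_0:=\kappa(1-e^{-T_0})-\gamma-1>0$. Choose $E_0>0$ so small that $U(x)\le E_0$ implies $x\in(\ell,r)$, and that $T_0e^{CT_0}\sqrt{2E_0}\le d$.

Let $t\ge T_0$ and $\mathcal E(t)\le E_0$. Then $|v|\le e^{CT_0}\sqrt{2E_0}$ on $[t-T_0,t]$, so $x$ stays within $d$ of $x(t)$ on that interval. By (A.1), $\omega(t)\ge\omega_0$. Hence $\min\{\mathcal E,E_0\}$ is nondecreasing after $T_0$. If $\mathcal E(0)>0$, it follows that $\inf_t\mathcal E(t)>0$.

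*Step 3: solutions with $\mathcal E(0)>0$ keep moving.* If $v(t)\to0$, then (A.1) gives $q(t)\to0$. Then $D(x(t))\to0$, and so $\mathcal E(t)\to0$, contrary to Step 2. Thus $v$ does not tend to zero. This has two consequences.

First, $\mathcal E(t)>E_0$ at some $t\ge T_0$. Otherwise $\dot{\mathcal E}\ge\omega_0v^2$ after $T_0$, so $\int v^2<\infty$, and $v\to0$ by (B3).

Second, $x(t)>r_0$ at some time. Otherwise $D(x(t))\ge0$ always, and by (A.2) the function $v(t)\exp(-\int_0^t\omega)$ is nondecreasing. Then $x$ is eventually monotone and converges, so $v\to0$ by (B3). In the same way, $x(t)<\ell_0$ at some time.

These three strict inequalities persist, at the same times, for nearby initial points. Compactness of $\{\mathcal E\ge E\}$ gives a common bound $T(E)$ on the times. By Step 2, the energy stays at least $E_0$ afterwards. $\square$

*Proof of Lemma 6.* By compactness, it suffices to show that a pushed solution with zero initial energy has positive energy at time $t$. Such a solution has $x(0)\in J_0$ and $\int Q(x(0),\cdot)\,d\nu(0)=0$. On $J_0$ we have $F=F_0$, so (4) and Lemma 5 give
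$$f(x)=\zeta\big(1-\bar w(x-\sigma-\eta)-\Gamma(x,\delta_x)\big)>0 .$$
Since $x$ solves a scalar Lipschitz equation, it is strictly increasing. If $x(t)>r_0$, then $U(x(t))>0$. Otherwise $D(x(t))=0$, and (A.1) gives
$$v(x(t),\nu(t))=e^{-t}\int Q(x(t),\cdot)\,d\nu(0)+\int_0^te^{u-t}Q(x(t),x(u))\,du .$$
By Lemma 5, the first term is nonnegative and the second is positive. $\square$

*Proof of Lemma 7.* Item 1. On $\mathcal K$ we have $\sigma\le x\le1-\sigma$, so no leader switches and the chain cannot leave $\mathcal K$. It remains to reach $\mathcal K$ from an arbitrary state.

While $x$ is below the first leaders' threshold, we have $x<\eta<\ell$. Some upper agent then plays $\mathtt B$ and switches if activated. Raise $x$ to that threshold in this way, and activate all first leaders. While $x$ is at least the second leaders' threshold, we have $x>1-\eta>r$. Lower $x$ below it by activating $\mathtt A$-playing upper agents, and activate all second leaders. The state is now in $\mathcal K$.

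Item 2. The constants in $O(\cdot)$ do not depend on $n$, $N$, $\delta$, or the state, and $o(1)$ is uniform as $N\to\infty$. Take $n>\max\{2/L^2,4/\sigma\}$, and set $w(s)=w(1-)$ for $s\ge1$. Fix a step with $|\mathbf e(k)|\le\delta$ and drop $k$ from the notation. With $Z=\bar h(k)$, this means
$$\sum_i\Big(\big|y_i-\rho_i\textstyle\int\beta_i\,d\nu\big|+|z_i-\zeta_iZ|\Big)\le\delta.\tag{A.3}$$

The functions $\beta$ of the upper and lower types with index $j$ add up to one outside $J_j$. For each $l$, the sum of $\rho_i\beta_i$ over the middle types $(j,l)$, $j\in[n]$, is within $M/n^2$ of $F/n$. Hence
$$\sum_i\rho_i\beta_i(x)=\sigma+\eta+F(x)+O(1/n).\tag{A.4}$$
The same two facts and (A.3) show that $a_*:=\int F\,d\nu+\zeta Z$ satisfies
$$x=\sigma+\eta+a_*+O(\delta+1/n).$$

Give the agent of rank $j$ the positions $((j-1)/N,j/N]$, and let $\mathcal A$ be the set of positions of $\mathtt A$-players. By (B4),
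$$h=\Phi(\sigma)+\int_{\mathcal A\cap[2\sigma,1]}w+o(1).$$
We evaluate the integral group by group.

*Upper group.* Its base lines are $4+x^2-(x-m_j)^2$. If $|x-m_j|\ge|x-m_i|+L/n$, then base line $i$ exceeds base line $j$ by at least $L^2/n^2>2n^{-3}$, so all of type $i$ outranks all of type $j$. Counting midpoints, every position of type $j$ is within $4/n$ of $2\sigma+R(x,\tau)$ for every $\tau\in J_j$. The group therefore contributes
$$\sum_j\frac{ny_j}{\eta}\;p\int_{J_j}w(2\sigma+R(x,\tau))\,d\tau,$$
with an error of at most
$$\int_0^\eta\big[w(2\sigma+s-4/n)-w(2\sigma+s+4/n)\big]ds\le 8w(\sigma)/n.$$
For $\tau\in J_j$, we have $|\int\beta_j\,d\nu-Y(\tau)|\le\nu(J_j)$. By (A.3), replacing $ny_j/\eta$ with $Y(\tau)$ inside the integrals costs $O(\delta+1/n)$.

*Lower group.* The same argument applies with positions $1-R(x,\tau)$ and with $1-Y(\tau)$ in place of $Y(\tau)$.

*Middle group.* The agents with a given $l$ occupy an interval of length $(M+\zeta)/n$, and these $n$ intervals partition $[2\sigma+\eta,1-\eta]$. Since $w$ is monotone and bounded there, replacing it on each interval by its mean costs $O(1/n)$. By (A.3), the proportions $a_l$ of $\mathtt A$-players in these intervals satisfy $\sum_l|a_l-a_*/n|\le\delta+1/n$. The group thus contributes $\bar wa_*+O(\delta+1/n)$.

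Altogether,
$$h=\Gamma(x,\nu)+\bar w(x-\sigma-\eta)+O(\delta+1/n)+o(1).$$
With (A.4), the entries of $\mathbf b(k)$ add up to $x+v(x,\nu)+O(\delta+1/n)+o(1)$. If $h$ is replaced by $1$, they add up to $x+f(x)+O(1/n)$.

Let $\hat x(k)$ be the sum of the entries of $\bar{\mathbf b}(k)$, so that $|\hat x(k)-x(k)|\le\delta$. By (1), the pair $(\hat x(k),\nu(k))$ is an Euler scheme with step $1/N$ for the abstract or the pushed dynamics. Its error in the vector field is $O(\delta+1/n)+o(1)$. These fields are Lipschitz and do not depend on $n$, so Gronwall's inequality proves the claim. $\square$

*Proof of Theorem 2.* Define the events $\mathcal O_k=\{\mathcal E(S(k))\ge E_0/2\}$. We choose constants in the following order.

- Take an integer $T_1\ge T(E_0/2)$. Take $0<\epsilon'<(|J_0|-\alpha)/2$ such that moving a point of $\mathcal S$ by at most $\epsilon'$ changes $\mathcal E$ by at most $E_0/2$.
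- Let $\delta'$ be given by Lemma 7 for $(T_1,\epsilon')$, and put $c_1=(\delta')^2/8$.
- Take $t_*\in(0,1)$ with $\Phi(\sigma)^{t_*}>e^{-c_1}$. By Lemma 6, take $E_1>0$ with $\max\{\mathcal E,\mathcal E\circ\psi_{t_*}\}\ge2E_1$ on $\mathcal S$.
- Take a multiple $T_2$ of $T_1$ with $T_2\ge T(E_1)+1$. Take $0<\epsilon''\le\epsilon'$ such that moving a point by at most $\epsilon''$ changes $\mathcal E$ by at most $E_1$. Let $\delta''$ be given by Lemma 7 for $(T_2,\epsilon'')$.
- Fix $n$ large enough for both uses of Lemma 7, and fix any $n$-population.

Let $N$ be large and let $\mu$ be any invariant measure.

*Leaving the oscillation is unlikely.* Suppose that $\mathcal O_0$ holds and $|\mathbf e(k)|\le\delta'$ on $[0,T_1N]$. By Lemma 7 and Proposition 1, $\mathcal O_{T_1N}$ holds and $\operatorname{osc}[0,T_1N]>\alpha$. By Lemma 1,
$$\mathbb P_\mu\Big[\mathcal O_0\cap\big(\mathcal O_{T_1N}^c\cup\{\operatorname{osc}[0,T_1N]\le\alpha\}\big)\Big]\le(T_1N+1)\,4^Pe^{-4c_1N}\le e^{-3c_1N}.\tag{A.5}$$

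*Entering it is less unlikely.* We claim that, on the event $\{|\mathbf e(0)|\le\delta''/2\}$,
$$\mathbb P_\mu[\mathcal O_{T_2N}\mid\text{the past up to }0]\ge\tfrac12e^{-c_1N}.\tag{A.6}$$

Suppose first that $\mathcal E(S(0))\ge E_1$. By Lemma 1, with conditional probability at least $1/2$ we have $|\mathbf e(k)|\le\delta''$ on $[0,T_2N]$. Then $\mathcal O_{T_2N}$ follows from Lemma 7 and Proposition 1.

Otherwise $\mathcal E(\psi_{t_*}(S(0)))\ge2E_1$. Put $k_*=\lfloor t_*N\rfloor$, and condition further on the first $k_*$ drawn ranks being at most $\sigma N$. This event has probability $\Phi_N(\sigma)^{k_*}\ge e^{-c_1N}$. It does not affect the law of the activations or of the later ranks. The drawn ranks belong to first leaders, so under the conditioned law $h(k)=1$ for $0\le k<k_*$.

Define $\mathbf b$ and $\mathbf e$ with this $h$. The proof of the conditional bound in Lemma 1 is unchanged. So is the proof of Lemma 7, which uses past values of $h$ only through the number $Z$ in (A.3). With probability at least $1/2$, we therefore have $|\mathbf e(k)|\le\delta''$ on $[0,T_2N]$. In that case Lemma 7 for $\psi$ gives $\mathcal E(S(k_*))\ge E_1$. Lemma 7 for $\varphi$, started at $k_*$, and Proposition 1 then give $\mathcal O_{T_2N}$. This proves (A.6).

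*Balance.* The sequence $S(k)$ is stationary, so (A.5) yields
$$\mathbb P_\mu[\mathcal O_0^c\cap\mathcal O_{T_2N}]=\mathbb P_\mu[\mathcal O_0\cap\mathcal O^c_{T_2N}]\le\frac{T_2}{T_1}e^{-3c_1N}.$$
Together with (A.6) and Lemma 1, this gives
$$\mathbb P_\mu[\mathcal O_0^c]\le4^Pe^{-(\delta'')^2N/8}+\frac{2T_2}{T_1}e^{-2c_1N}.$$
By (A.5) again, $\mathbb P_\mu[\operatorname{osc}[0,T_1N]\le\alpha]$ is exponentially small, uniformly in $\mu$. A union bound over the starting step proves the theorem with $T=T_1$ and $c$ small.

The argument covers every $n$-population, and the regular ones form a nonempty open set of payoff matrices. $\square$

*Proof of Corollary 1.* The upper bounds follow from Theorem 1. For the lower bounds, apply Theorem 2.

With $\zeta=1/2$, condition (2) holds for $\alpha<\Delta/(8+4\Delta)$. With a rational $\zeta$ close to $\Delta^{-1/2}$, it holds for any given $0<\alpha<1-4/\sqrt\Delta$. If $\Delta=\infty$, it holds for any $\alpha<1$ once $\zeta$ is small. For $\zeta\le1/2$, it holds whenever $2\alpha\,(1+1/(\Delta\zeta))<1/2$, and hence for $\alpha<\frac18\min\{\Delta\zeta,1\}$. $\square$

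*Proof of Corollary 2.* Since $\Delta=K$, Corollary 1 gives $\alpha^*\to1$.

Suppose a fixed population has amplitude greater than $\alpha>0$ for sample sizes $K_1<K_2<\cdots$. For each $j$ there are $T_j$ and $p_j>0$ such that, with sample size $K_j$,
$$\sup_\mu\mathbb P_\mu\big[\operatorname{osc}[0,T_jN]>\alpha\big]>p_j$$
for infinitely many $N$. Among these sizes, choose an increasing sequence $N_j$ with $T_jN_j\le e^{\sqrt{N_j}}$ and $p_j\ge e^{-\sqrt{N_j}}$.

Consider the rule that uses sample size $K_j$ for $N_j\le N<N_{j+1}$. It is a rank rule with $\Phi\equiv1$ on $(0,1]$, so its bias is zero. For large $j$, its behavior at size $N_j$ contradicts the last statement of Theorem 1. $\square$
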